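\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A screened Kaczmarz algorithm with nearly optimal convergence per entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized Kaczmarz method of Strohmer and Vershynin solves a consistent
system in $n$ unknowns to accuracy $\eps$ by reading
$O(n\kappa^2\log(1/\eps))$ entries, where $\kappa$ is the scaled condition
number. When the number of equations is unrestricted, no method that reads
whole rows does better in the worst case. We introduce a Kaczmarz method that
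discards most equations after seeing a few of their coefficients. Per entry
read, its exponential rate of convergence is {\em larger by a factor of order
$n/\log n$}. If entries within a row can also be sampled by squared modulus, it
finds the exact solution after $O(n^2+\sqrt n\,\kappa^2\log n)$ probes in
expectation. We show that the bounds, with and without such sampling, are
optimal among all algorithms up to powers of $\log n$. With such sampling, a
batched version needs only $n^{0.772}\kappa^2+n^{2.372}$ arithmetic operations,
up to logarithms.
\end{abstract}

\section{Introduction and state of the art}

Consider a consistent system
\begin{equation}\label{system}
Ax=b
\end{equation}
of $m$ equations in $n\ge2$ unknowns, where $A\in\C^{m\times n}$ has rank $n$
and rows $a_1^*,\dots,a_m^*$. Kaczmarz's method \cite{Kac} repeatedly projects
the current approximation onto the hyperplane defined by one equation. Strohmer
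and Vershynin \cite{SV} proved that if equation $i$ is drawn with probability
$\|a_i\|_2^2/\|A\|_F^2$, then
\begin{equation}\label{SVrate}
\E\|x_k-x\|_2^2\le(1-\kappa^{-2})^k\,\|x_0-x\|_2^2,
\qquad \kappa=\kappa(A)=\frac{\|A\|_F}{\sigma_{\min}(A)}.
\end{equation}
Each step reads one row. After $T$ entries have been read, the factor in
\eqref{SVrate} is thus about $\exp(-T/(n\kappa^2))$, and relative accuracy
$\eps$ costs
\begin{equation}\label{SVcost}
O\bigl(n\kappa^2\log(1/\eps)\bigr)
\end{equation}
entries and operations, however large $m$ may be.

Much has been added since. Acceleration reduces the number of steps to
$O(\sqrt m\,\kappa\log(1/\eps))$ \cite{LS,LW}, and it also helps for unbounded
$m$ when no row has exceptional leverage \cite{JKKNS}. Block methods profit from
outlying singular values \cite{DY,DLNR}. Sketching solves \eqref{system} in
little more time than it takes to read a very tall $A$ \cite{CW}. The squared
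residual of the original iteration decays like $1/k$ regardless of $\kappa$
\cite{DD}. Yet for general matrices with unrestricted $m$ we know of no bound
better than \eqref{SVcost}. There is a simple obstacle. An indispensable
equation may be drawn with probability only $\kappa^{-2}$, so a method that
reads whole rows cannot improve on \eqref{SVcost}; see Section~\ref{s:compare}.

Parts of rows are read by the ``quantum-inspired'' solvers \cite{CCHLW,SM},
which sample entries within a row as in \cite{FKV,Tang}. Closest to our setting
is the method of Shao and Montanaro \cite{SM}, a Kaczmarz iteration with sampled
inner products. For dense matrices the bounds in these papers grow at least like
$\kappa^4\ge n\kappa^2$, and polynomially in $1/\eps$. Lower bounds in that
model, for the task of sampling from the solution, are given in \cite{MS,CHKO}.

In this paper we decide whether an equation is worth reading before we read it.
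In Section~\ref{s:alg} we show that the resulting method reduces the mean
squared error, after an initial delay, like $\exp(-cT/(\kappa^2\log n))$. With
sampling within rows it reaches accuracy $\eps\le1/2$ after
\begin{equation}\label{fullcost}
O\bigl(n^2+\kappa^2(\sqrt n+\log(1/\eps))\log n\bigr)
\end{equation}
probes of the system. This is never of larger order than \eqref{SVcost}, and at
fixed accuracy it is smaller by the factor $\min(\kappa^2/n,\sqrt n/\log n)$.
With only the access assumed in \cite{SV}, the count is
\begin{equation}\label{basiccost}
O\bigl(\kappa^2(n+\log(1/\eps))\log n\bigr).
\end{equation}
Section~\ref{ss:time} turns part of the saving into a saving of arithmetic. In
Section~\ref{s:optim} we prove that no algorithm improves \eqref{fullcost} or
\eqref{basiccost} by more than a power of $\log n$. Section~\ref{s:compare}
compares the methods and lists what the improvement costs, chiefly memory.

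\medskip
{\bf Access to the system.}
A {\em probe} is one of the following operations.
\begin{itemize}
\item[(P1)] Draw a row index $i$ with probability $\|a_i\|_2^2/\|A\|_F^2$.
\item[(P2)] Read one number $A_{ij}$, $b_i$ or $\|a_i\|_2$.
\item[(P3)] Given $i$, draw a column index $j$ with probability
$|A_{ij}|^2/\|a_i\|_2^2$.
\end{itemize}
{\em Basic access} consists of (P1) and (P2), and is what \cite{SV} uses.
{\em Full access} includes (P3), and is the model of Frieze, Kannan and Vempala
\cite{FKV}. The two coincide when the entries of each row have equal moduli.

If $i$ is drawn by (P1) and $Z=a_i/\|a_i\|_2$, then
\begin{equation}\label{M}
M:=\E ZZ^*=\frac{A^*A}{\|A\|_F^2},\qquad \tr M=1,\qquad
\lambda_{\min}(M)=\kappa^{-2}\le\frac1n.
\end{equation}
The symbol $\preceq$ is the semidefinite order, $e_j$ are the coordinate
vectors, and $c,C,C_1$ are positive absolute constants. Arithmetic is exact.

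\section{Screened Kaczmarz algorithm and its rate of convergence}\label{s:alg}

The algorithm keeps satisfied all equations that it has retained, as in Huang's
projection method \cite{Huang}; see also \cite{BS}. Let $Q$ be the orthogonal
projector onto the orthogonal complement of the retained $a_i$. A new equation
with unit normal $z$ should be retained with probability at least of order
$z^*Qz$. This is adaptive sampling \cite{DRVW}, which can be carried out by
rejection \cite{ETW}. The difficulty is to do so without reading $z$.

Under full access put $W=Q$. Under basic access put $W=ww^*$, where $w$ is any
unit vector in the range of $Q$, changed only when $Q$ changes. Let $r$ be the
rank of $W$. An {\em elementary sample} of $z$ is the random vector
\[
\begin{array}{lll}
e_J/\overline{z_J}, & \Prob(J=j)=|z_j|^2 & \text{(full access)},\\[2pt]
(z_J/w_J)\,w, & \Prob(J=j)=|w_j|^2 & \text{(basic access)}.
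\end{array}
\]
It costs at most two probes once the length of the row is known. In both cases
such a sample $Y$ satisfies
\begin{equation}\label{sample}
W\,\E Y=Wz,\qquad \E YY^*\preceq I.
\end{equation}
Samples of this kind are standard \cite{VdN,Tang}. Estimating a bilinear form
from two sets of about $\sqrt n$ samples is an idea from the study of the
Forrelation problem \cite{Aar,BGGS}. We use such estimates in a cascade that
starts at a random level, much as work is spread over scales in property testing
\cite{Gol}. Put
\[
\theta_t=2^{-t},\qquad s_t=2^t\lceil40\sqrt r\,\rceil,\qquad
L=\min\{t\ge0:\ s_t\ge n\}.
\]

\begin{algorithm}[Screened Kaczmarz algorithm]\label{alg}
Start from any $x_0$ and from $Q=I$. For $k=0,1,\dots$, while $Q\ne0$:
\begin{enumerate}
\item Draw $i$ by {\rm(P1)}, read $\|a_i\|_2$, and write $z=a_i/\|a_i\|_2$. Draw
an independent integer $\ell\ge0$ with $\Prob(\ell\ge t)=2^{-t}$.
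\item For $t=\ell,\dots,L-1$, form two averages $Y,Y'$, each of $s_t$ fresh
elementary samples of $z$. As soon as $|Y^*WY'|<\theta_t/2$, discard the equation
and end the step with $x_{k+1}=x_k$.
\item If the equation was not discarded, read $a_i$ and $b_i$. If $Qa_i=0$, put
$x_{k+1}=x_k$. Otherwise retain the equation:
\[
x_{k+1}=x_k+\frac{b_i-a_i^*x_k}{\|Qa_i\|_2^2}\,Qa_i,\qquad
Q\leftarrow Q-\frac{Qa_ia_i^*Q}{\|Qa_i\|_2^2}.
\]
\end{enumerate}
\end{algorithm}

The algorithm does not need to know $\kappa$. After it stops, we regard the
iterates as constant. Our main result is the following.

\begin{theorem}\label{main}
Let $\Delta=2\sqrt n$ under full access and $\Delta=n$ under basic access. Let
$x(T)$ be the last iterate that Algorithm~\ref{alg} computes within its first
$T$ probes. Then
\begin{equation}\label{mainest}
\E\|x(T)-x\|_2^2\le
\exp\Bigl(\Delta-\frac{T-10n^2}{C\kappa^2\log n}\Bigr)\,\|x_0-x\|_2^2.
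\end{equation}
The algorithm stops at the exact solution after $O(n^2+\Delta\kappa^2\log n)$
probes in expectation. Under full access we also have
\begin{equation}\label{steprate}
\E\|x_k-x\|_2^2\le\Bigl(1-\frac1{3\kappa^2}\Bigr)^k\|x_0-x\|_2^2,
\end{equation}
and the first $k$ steps use at most $10n^2+Ck\sqrt n\log n$ probes in
expectation.
\end{theorem}

Estimate \eqref{mainest} gives \eqref{fullcost} and \eqref{basiccost}. Estimate
\eqref{steprate} says that the rate \eqref{SVrate} survives, up to a factor $3$,
when a step sees about $\sqrt n\log n$ entries instead of $n$. The proof rests
on two lemmas, one about a single test and one about the cascade.

\begin{lemma}\label{test}
Let $0\preceq W\preceq I$, $\theta>0$ and $q=z^*Wz$. Let $Y,Y'$ be independent
copies of a random vector with $W\,\E Y=Wz$, whose covariance matrix $\Gamma$
satisfies $\|W^{1/2}\Gamma W^{1/2}\|_F\le\theta/40$. Then
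\begin{align*}
\Prob(|Y^*WY'|\ge\theta/2)&\le 1/4 &&\text{if } q\le\theta/4,\\
\Prob(|Y^*WY'|<\theta/2)&\le \theta/(4q) &&\text{if } q\ge\theta.
\end{align*}
\end{lemma}

\begin{proof}
Put $v=W^{1/2}z$ and write $W^{1/2}Y=v+V$, $W^{1/2}Y'=v+V'$. The vectors $V,V'$
are independent and centered, with covariance $G=W^{1/2}\Gamma W^{1/2}$. The
three terms in $Y^*WY'-q=V^*v+v^*V'+V^*V'$ are therefore orthogonal in $L^2$,
and
\[
\E|Y^*WY'-q|^2=2v^*Gv+\|G\|_F^2\le\frac{q\theta}{20}+\frac{\theta^2}{1600}.
\]
Apply Chebyshev's inequality, with deviation $\theta/4$ in the first case and
$q/2$ in the second.
\end{proof}

\begin{lemma}\label{cascade}
Fix $Q$, $W$ and the row drawn in one step of Algorithm~\ref{alg}. Let
$q=z^*Wz$, and let $X$ be the number of probes made in this step. Then
$X\le10n$ and
\[
\Prob(\text{\rm retained})\ge q/3,\qquad
\E\bigl[X\,\mathbf 1_{\text{\rm not retained}}\bigr]\le C_1\sqrt r\log n.
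\]
\end{lemma}

\begin{proof}
By \eqref{sample}, an average at level $t$ has covariance
$\Gamma\preceq I/s_t$. Hence
$\|W^{1/2}\Gamma W^{1/2}\|_F\le\sqrt r/s_t\le\theta_t/40$, and Lemma~\ref{test}
applies at each level.

Suppose $q>0$. Since $W\preceq Q$, the equation is retained unless it is
discarded. Let $t_*$ be the least $t\ge0$ with $\theta_t\le q$, so that
$u=\theta_{t_*}/q\in(1/2,1]$. We have $\ell\ge t_*$ with probability $uq$. Given
such an $\ell$, the probability of a discard is at most
$\sum_{t\ge t_*}\theta_t/(4q)=u/2$. Thus the equation is retained with
probability at least $qu(1-u/2)\ge3q/8$.

Level $t$ costs at most $4s_t$ probes, so a step that ends at level $t$ costs at
most $8s_t$. Since $s_t<n$ for $t<L$, and reading the equation costs $n+1$, we
always have $X\le10n$.

For $0\le t\le L$ let $\rho_t$ be the probability that no discard occurs at a
level less than $t$. If $\theta_t\ge2q$, then each of these levels, when
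visited, is passed with probability at most $1/4$. Conditioning on $\ell$ gives
\begin{equation}\label{rho}
\rho_t\le2^{-t}+\sum_{j<t}2^{-j-1}4^{j-t}\le\tfrac32\theta_t.
\end{equation}
It follows that $\rho_t\le6\max(\theta_t,q)$ for every $t\le L$. Indeed, this is
trivial for $q>1/2$. If $\theta_t<2q\le1$, use \eqref{rho} at the index $t'<t$
with $2q\le\theta_{t'}<4q$, together with $\rho_t\le\rho_{t'}$.

Consequently a discard occurs at level $t$ with probability at most
$6\theta_t$. For $q\le\theta_t$ this probability is at most $\rho_t$, and for
$q>\theta_t$ it is at most $\rho_t\theta_t/(4q)$. Finally, an equation that is
read in full and not retained has $q=0$. By \eqref{rho} it is read with
probability at most $\frac32\theta_L$, and then $X\le10n\le10s_L$. Since
$\theta_ts_t=s_0$,
\[
\E\bigl[X\,\mathbf 1_{\text{not retained}}\bigr]\le(48L+15)s_0.
\]
It remains to note that $L\le\log_2n$ and $s_0\le41\sqrt r$.
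\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $x_k-x$ lies in the range of $Q$, then $b_i-a_i^*x_k=-(Qa_i)^*(x_k-x)$. By
induction, $x_k-x=Q(x_0-x)$ with the current $Q$. So the error never grows, and
it vanishes when the algorithm stops.

Each retained equation lowers the rank of $Q$ by one. The run thus consists of
$n$ stages, each ending with a retention. Given the past, a stage consists of
independent, identically distributed steps up to the first retention. By
Lemma~\ref{cascade} and \eqref{M}, a step ends the stage with probability
\[
\pi\ge\tfrac13\tr(WM)\ge\frac r{3\kappa^2}.
\]
We may assume $C_1\ge2$. Put $C=12C_1$ and $\lambda=(C\kappa^2\log n)^{-1}$.
Then $\lambda X\le10n\lambda\le1$, so $e^{\lambda X}\le1+2\lambda X$ and
\[
\E\bigl[e^{\lambda X}\mathbf 1_{\text{not retained}}\bigr]
\le1-\pi+\frac{\sqrt r}{6\kappa^2}
\le1-\pi\Bigl(1-\frac1{2\sqrt r}\Bigr).
\]
Also $\E[e^{\lambda X}\mathbf 1_{\text{retained}}]\le\pi e^{10n\lambda}$. Summing
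a geometric series, we find that the number $S$ of probes in the stage
satisfies, conditionally on the past,
\[
\E e^{\lambda S}\le\frac{e^{10n\lambda}}{1-1/(2\sqrt r)}
\le\exp\bigl(10n\lambda+r^{-1/2}\bigr).
\]
Under full access $r$ takes the values $n,n-1,\dots,1$, and under basic access
$r=1$. In both cases the sum of $r^{-1/2}$ over the stages is at most $\Delta$.
The total number $\tau$ of probes therefore satisfies
\[
\E e^{\lambda\tau}\le\exp(10n^2\lambda+\Delta).
\]
Since $\E\|x(T)-x\|_2^2\le\Prob(\tau>T)\|x_0-x\|_2^2$, Markov's inequality gives
\eqref{mainest}. Jensen's inequality gives $\E\tau\le10n^2+\Delta/\lambda$.

Now assume full access, so that $q=\|Qz\|_2^2$. A retention lowers the squared
error by $|z^*(x_k-x)|^2/q$, and it happens with probability at least $q/3$. If
$q=0$, then $z^*(x_k-x)=0$. The expected decrease in one step is thus at least
\[
\tfrac13(x_k-x)^*M(x_k-x)\ge\frac{\|x_k-x\|_2^2}{3\kappa^2},
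\]
which proves \eqref{steprate}. The last assertion follows from
Lemma~\ref{cascade}, because at most $n$ equations are retained.
\end{proof}

\subsection{Running time}\label{ss:time}

Evaluating $Y^*WY'$ from $s$ sampled coordinates takes about $s^2$ operations,
so Algorithm~\ref{alg} saves probes but not arithmetic. To save both, we screen
many rows at once. Here a probe, a random number, an arithmetic operation, a
comparison and a square root each count as one operation.

Let $\omega\in(2,3]$ be such that $n\times n$ matrices can be multiplied in
$O(n^\omega)$ operations. By block recursion, as in \cite{BH}, the same number
suffices to test a Hermitian matrix for positive definiteness and, if it passes,
to invert it and find its Cholesky factor. Put
\[
\beta=\max\Bigl\{\frac23,\ \frac32-\frac1{\omega-1}\Bigr\}.
\]
Then $\beta<1$ whenever $\omega<3$. The admissible value $\omega=2.372$
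\cite{ADVXXZ} gives $\beta<0.772$. The exponent $9/4$ announced in \cite{OAI}
gives $\beta$ arbitrarily close to $0.7$.

\begin{theorem}\label{time}
Under full access there is an algorithm, not depending on $\kappa$, which
returns the exact solution of \eqref{system} whenever it stops. With probability
at least $3/4$ it stops within
\[
O\bigl((n^\beta\kappa^2+n^\omega)\log^3\kappa\bigr)
\]
operations, having found a matrix $\tilde A$ made of $O(n\log\kappa)$ rescaled
rows of $A$ with $\frac13M\preceq\tilde A^*\tilde A\preceq2M$.
\end{theorem}

Running $\lceil\log_2(1/\eps)\rceil$ copies side by side, and returning $x_0$ if
none has stopped in time, gives mean square accuracy $\eps$. This improves
\eqref{SVcost} by a power of $n$ when $\kappa^2=n^a$ with any fixed
$a>\omega-1$.

The next lemma compresses rows with different supports into one small space. It
uses a subsampled form of the sketch of \cite{CCF}. The use of fast matrix
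multiplication to run many weak tests together follows Valiant \cite{Val}.

\begin{lemma}\label{batch}
Suppose we are given a matrix $0\prec W\preceq I$, a number $0<\delta<1/2$, the
indices of $N$ rows with unit normals $z_1,\dots,z_N$, and thresholds
$\vartheta_i\in\{1,\frac12,\frac14,\dots\}$. Put $q_i=z_i^*Wz_i$. Under full
access one can mark rows so that each row with $q_i\ge\vartheta_i$ is marked with
probability at least $1-\delta$, and each row with $q_i\le\vartheta_i/4$ with
probability at most $\delta$. The expected number of operations is
\[
O\Bigl(\Bigl(\sum_{i=1}^N\min(n,n^\beta/\vartheta_i)+n^\omega\log n\Bigr)
\log\frac n\delta\Bigr).
\]
\end{lemma}

\begin{proof}
We give tests that err with probability at most $1/4$ on each row, and take the
majority of $O(\log(1/\delta))$ independent repetitions.

For the rows with $\vartheta_i<n^{\beta-1}$, factor $W=FF^*$ and compute
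$F\sigma_1,\dots,F\sigma_{32}$ for independent vectors $\sigma_l$ of random
signs. The average of the numbers $|z_i^*F\sigma_l|^2$ has mean $q_i$ and
variance at most $q_i^2/16$. It is thus within $q_i/2$ of $q_i$ with probability
at least $3/4$, and we compare it with $\vartheta_i/2$. This costs $O(n)$ per
row.

The other rows fall into $O(\log n)$ groups, each with a common threshold
$\theta\ge n^{\beta-1}$. Fix a group and put
\[
s=\lceil160\sqrt n/\theta\rceil,\qquad p=\min(1,80n^{-1/3}/\theta).
\]
Split each normal as $z=u+v$, where $u$ consists of the entries of modulus at
least $n^{-1/3}$. With probability at least $1-\delta/2$, all these entries are
found by $O(n^{2/3}\log(n/\delta))$ draws (P3). This search is made once per
row, and we assume that it succeeded.

Let $\Pi_p$ be an $s\times n$ matrix with independent columns. Each column is
zero with probability $1-p$, and otherwise has a single entry $\pm p^{-1/2}$
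with uniformly random sign and position. Then $\E\Pi_p^T\Pi_p=I$. The entries of
$\Pi_p^T\Pi_p$ on and above the diagonal are uncorrelated, with variance
$1/p-1$ on the diagonal and $1/s$ above it. So for every $f\in\C^n$,
\[
\E|f^*(\Pi_p^T\Pi_p-I)v|^2
=\Bigl(\frac1p-1\Bigr)\sum_j|f_jv_j|^2
+\frac1s\sum_{j<l}|\bar f_jv_l+\bar f_lv_j|^2,
\]
and the last sum is at most $2\|f\|_2^2\|v\|_2^2$. Take an independent matrix
$\tilde\Pi$ of the same kind with $p=1$, and put
$Y=\tilde\Pi^T\tilde\Pi u+\Pi_p^T\Pi_pv$. Then $\E Y=z$, and the covariance of
$Y$ satisfies
\[
\Gamma\preceq\frac2sI+\Bigl(\frac1p-1\Bigr)\diag(|v_j|^2),\qquad
\|\Gamma\|_F\le\frac{2\sqrt n}s+\Bigl(\frac1p-1\Bigr)n^{-1/3}\le\frac\theta{40}.
\]
Thus Lemma~\ref{test} provides the required test.

We use the same random matrices for all rows in the group. Write $Y=\Phi^Ty$,
where $\Phi$ stacks $\tilde\Pi$ on $\Pi_p$, and
$y=(\tilde\Pi u,\Pi_pv)\in\C^{2s}$. Computing $y$ takes
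$O(n^{2/3}+pn)=O(n^\beta/\theta)$ expected operations. The statistic of the test
is $y^*(\Phi W\Phi'^{\,T})y'$. The matrix in parentheses takes $O(n^2)$
operations, since $s=O(n)$ and each column of $\Phi$ and $\Phi'$ has at most two
nonzero entries. We apply it to the vectors $y'$ in blocks of $2s$. This costs
$O(s^{\omega-1})$ per row, plus $O(n^\omega)$ for an incomplete block. Finally,
by the choice of $\beta$,
\[
(\sqrt n/\theta)^{\omega-1}
=(n^{\beta-1}/\theta)^{\omega-1}\,n^{(3/2-\beta)(\omega-1)}
\le(n^{\beta-1}/\theta)\,n=n^\beta/\theta.\qedhere
\]
\end{proof}

We insert this lemma into a known scheme, in which leverage scores are sampled
while a regularization parameter is repeatedly halved \cite{KLMMS,RCCR}. We need
the following case of the matrix Bernstein inequality
\cite[Theorem~1.4]{Tropp}. If $S_i$ are independent $n\times n$ matrices with
$0\preceq S_i\preceq DI$ and $\sum\E S_i\preceq I$, then
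\begin{equation}\label{bernstein}
\Prob\Bigl(\Bigl\|\sum(S_i-\E S_i)\Bigr\|_2>\frac12\Bigr)
\le2n\exp\Bigl(-\frac{1/8}{D+D/6}\Bigr)\le2ne^{-1/(10D)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{time}]
Put $M_0=0$, $\lambda_j=2^{-j}$ and $\delta_j=2^{-j}/16$. In round
$j=1,2,\dots$ set
\[
W=\lambda_{j-1}(M_{j-1}+\lambda_{j-1}I)^{-1},\qquad
N=\lceil30\lambda_j^{-1}\log(2n/\delta_j)\rceil.
\]
Draw $N$ rows by (P1), with independent thresholds distributed as $2^{-\ell}$ in
Algorithm~\ref{alg}. Apply Lemma~\ref{batch} with $\delta=\delta_j/N$. Read the
marked rows in full, compute their $q_i$, and put
\begin{equation}\label{Mj}
M_j=\frac1N\sum_{i\text{ marked},\ q_i\ge\vartheta_i}\frac{z_iz_i^*}{\hat q_i},
\end{equation}
where $\hat q_i\in(q_i/2,q_i]$ is a power of two. If $M_j\succ2\lambda_jI$, stop
and solve the normal equations of the correspondingly weighted subsystem. It is
consistent and has full rank, so its solution is $x$.

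Call round $j$ {\em good} if
\begin{equation}\label{good}
\tfrac12(M+\lambda_jI)\preceq M_j+\lambda_jI\preceq\tfrac32(M+\lambda_jI).
\end{equation}
This holds for $j=0$, because $M\preceq I$. Condition on the past, suppose that
round $j-1$ was good, and write $\lambda=\lambda_j$. Then
\begin{equation}\label{Wbounds}
\tfrac23\lambda(M+\lambda I)^{-1}\preceq W\preceq4\lambda(M+\lambda I)^{-1}.
\end{equation}
With probability at least $1-\delta_j$, deleting the condition ``marked'' does
not change \eqref{Mj}. The sum without this condition has independent terms. Its
mean is $M$, since $\Prob(\vartheta_i\le q_i\mid z_i)=\hat q_i$. After
multiplication by $(M+\lambda I)^{-1/2}$ on both sides, each term has norm at
most $3/(\lambda N)$ by \eqref{Wbounds}. By \eqref{bernstein}, round $j$ is good
with probability at least $1-2\delta_j$. Hence all rounds performed are good with
probability at least $7/8$.

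In a good round,
\[
\tfrac12(\kappa^{-2}-\lambda)\le\lambda_{\min}(M_j)
\le\tfrac12(3\kappa^{-2}+\lambda).
\]
So if all rounds are good, the algorithm stops in one of the at most four rounds
with $\kappa^{-2}/10\le\lambda_j<\kappa^{-2}$. Then \eqref{good} and
$\lambda_jI\preceq M_j/2$ give $\frac13M\preceq M_j\preceq2M$.

It remains to count operations in a round with $\lambda\ge\kappa^{-2}/10$ whose
predecessors were good. Here $N=O(\lambda^{-1}\log\kappa)$ and
$\E\min(n,n^\beta/\vartheta_i)=O(n^\beta\log n)$. Marking therefore costs
\[
O(n^\beta\lambda^{-1}\log^3\kappa+n^\omega\log^2\kappa)
\]
expected operations. By \eqref{Wbounds},
$\Prob(\vartheta_i<4q_i)\le4\tr(WM)\le16\lambda n$. So the expected number of
marked rows is at most $16\lambda nN+\delta_j=O(n\log\kappa)$. Processing them in
blocks of $n$ costs $O(n^\omega\log\kappa)$ expected operations. Sum over the
$O(\log\kappa)$ rounds. Finally, apply Markov's inequality, with failure
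probability $1/16$ each time, to the total cost and to the number of rows marked
in the possible final rounds.
\end{proof}

\section{Optimality}\label{s:optim}

We now allow arbitrary randomized adaptive algorithms, with unlimited time and
memory. Call such an algorithm a {\em $(K,\eps)$-solver} if, for every $m$, every
system \eqref{system} in $n$ unknowns with $\kappa(A)\le K$, and every $x_0$,
its output $\hat x$ satisfies $\E\|\hat x-x\|_2^2\le\eps^2\|x_0-x\|_2^2$. It may
know $m$, $K$ and $\eps$.

\begin{theorem}\label{lower}
Let $n\ge C$, $K^2\ge128\,n\log n$ and $0<\eps\le1/10$. If a $(K,\eps)$-solver
makes at most $T$ probes, then
\begin{align*}
T&\ge c\Bigl(n^2+\frac{\sqrt n\,K^2}{\log^2n}+K^2\log\frac1\eps\Bigr)
&&\text{under full access},\\
T&\ge c\Bigl(nK^2+K^2\log\frac1\eps\Bigr)&&\text{under basic access}.
\end{align*}
\end{theorem}

Thus \eqref{fullcost} is optimal up to a factor $O(\log^3n)$, and
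\eqref{basiccost} up to $O(\log n)$. In particular, the gain of nearly $\sqrt n$
at fixed accuracy is impossible for general matrices without (P3).

The proof hides a few necessary equations among many redundant ones. Under full
access, telling the two kinds apart is the Gaussian Forrelation problem, whose
hardness is due to Aaronson and Ambainis \cite{AA}. We need a version for many
rows at once, and prove it directly.

\begin{proof}
We use random real systems with independent, identically distributed rows $a$ of
constant length. Then (P1) and the row lengths carry no information. As
$m\to\infty$, almost surely
$\kappa(A)^2\to\|a\|_2^2/\lambda_{\min}(\E aa^T)$. In each construction this
limit will be at most $K^2/2$, so that $\Prob(\kappa(A)>K)\to0$. It suffices to
prove each term of the bounds separately.

\medskip
{\em Step 1: the term $K^2\log(1/\eps)$.}
Fix an orthonormal basis $v_1,\dots,v_n$. Let a row equal $v_1$ with probability
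$p=2/K^2\le1/n$, and let it be uniform among the other $v_j$ otherwise. Take
$x_0=0$ and $x=\pm v_1$ with a random sign. The solver inspects at most $T$ rows.
With probability at least $(1-p)^T$ none of them is $v_1$. On this event the
output does not depend on the sign, and the squared error averaged over the sign
is at least $1$. Letting $m\to\infty$ gives $\eps^2\ge(1-p)^T\ge e^{-2pT}$. Hence
$T\ge\frac12K^2\log(1/\eps)$.

\medskip
{\em Step 2: two hard distributions.}
Let $h=\lfloor n/6\rfloor$. A row is {\em rare} with probability $p$, to be
specified, and {\em common} otherwise. It has the form
\[
a=(g,g',\xi,\xi',\zeta)\in
\R^{2h}\times\R^{2h}\times\R^h\times\R^h\times\R^{n-6h}.
\]
Here $\xi$ is uniform on $[-1,1]^h$ and independent of $g$ and of the type of
the row, $\xi'_j=\pm(1-\xi_j^2)^{1/2}$, and $\zeta_j=\pm1$. All signs are
independent and fair.

For basic access take $p=2n/K^2$, $g'_j=\pm1$ and $g=\sqrt h\,e_J$. The index
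$J$ is uniform on $\{1,\dots,h\}$ in a rare row and on $\{h+1,\dots,2h\}$ in a
common row. Then $\E aa^T\succeq pI$.

For full access put $R=4\sqrt{\log n}$ and $p=4nR^2/K^2\le1/2$. Let $H$ be an
orthogonal $h\times h$ matrix with entries bounded by $\alpha=\sqrt{2/h}$, for
instance $H_{jl}=h^{-1/2}(\cos+\sin)(2\pi jl/h)$, and put
\[
B=\begin{pmatrix}0&H\\H^T&0\end{pmatrix}.
\]
Draw $\gamma$ from $N(0,I)$ in a rare row and from $N(0,I+B)$ in a common row, in
both cases conditioned on $\|\gamma\|_\infty\le R$. In a common row $\gamma$ has
the form $(u,H^Tu)$. Set $g=\gamma/R$ and $g'_j=\pm(1-g_j^2)^{1/2}$. The entries
of a rare row are centered and uncorrelated, with variances at least $1/(2R^2)$.
Thus $\E aa^T\succeq\frac{p}{2R^2}I$.

In both constructions $\|a\|_2^2$ is a constant not exceeding $n$, so the limit
of $\kappa(A)^2$ is at most $K^2/2$. Fix $m$ with $\Prob(\kappa(A)>K)\le0.01$.
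In both there is a fixed $h$-dimensional subspace $F\subset\R^{2h}$ orthogonal to
$g$ in every common row. Moreover, each permitted probe can be answered from
independent randomness and a {\em look-up} of at most one of the numbers
$g_{ij}$, $\xi_{ij}$, $b_i$. For (P3), choose uniformly among the pairs
$(g_j,g'_j)$, the pairs $(\xi_j,\xi'_j)$ and the entries $\zeta_j$, each of which
has squared length one, and then choose within the pair.

\medskip
{\em Step 3: many rare rows must be read at length.}
Let $y$ be an independent standard Gaussian vector in $F$. For a large number
$\Lambda$ put
\[
x_0=(0,0,\Lambda\mathbf 1,0,0),\qquad x=x_0+(y,0,0,0,0).
\]
Then $b_i=\Lambda\sum_j\xi_{ij}+\langle g_i,y\rangle$ and
$\E\|x_0-x\|_2^2=h$. By Markov's inequality,
\begin{equation}\label{accurate}
\Prob(\|\hat x-x\|_2^2\ge h/4)\le4\eps^2+0.01\le0.05.
\end{equation}

Since $b_i$ is symmetric in the coordinates of $\xi_i$, the following procedure
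produces the same joint law of $y$ and the run. Draw independent
$\eta_{i1},\dots,\eta_{ih}$ uniformly from $[-1,1]$, put
$b_i=\Lambda\sum_t\eta_{it}+\langle g_i,y\rangle$, and answer the $t$-th distinct
look-up in $\xi_i$ by $\eta_{it}$.

Now replace each $\eta_{ih}$ by $\eta_{ih}-\langle g_i,y\rangle/\Lambda$, and let
the solver return $x_0$ if it receives an impossible answer. In total variation
this changes the law by at most $\sum_i\E|\langle g_i,y\rangle|/(2\Lambda)$,
which is below $0.01$ for large $\Lambda$. From here on we work in this modified
experiment. In it $b_i=\Lambda\sum_t\eta_{it}$, and $\langle g_i,y\rangle$ is
used only when all $h$ coordinates of $\xi_i$ have been looked up. We then say
that row $i$ is {\em opened}. Let $N$ be the number of rare rows opened.

Condition on all randomness except $y$, and on the answers received. The vector
$y$ has been seen only through adaptively chosen linear forms, and those from
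common rows vanish on $F$. Its conditional law is therefore Gaussian, with
covariance an orthogonal projector of rank $d\ge h-N$. A standard Gaussian vector
$G\in\R^d$ has $\|G\|_2^2\ge d/2$ with probability at least $1-8/d$, and
$\max_\pm\|v\pm G\|_2\ge\|G\|_2$ for every $v$. So if $N\le h/2$, then
$\|\hat x-x\|_2^2\ge h/4$ with conditional probability at least $1/3$. Comparing
with \eqref{accurate}, we get $\Prob(N\le h/2)\le3\cdot0.06$. Hence
\begin{equation}\label{EN}
\E N\ge h/3.
\end{equation}
An opening takes $h$ look-ups, so $T\ge h^2/3$. This gives the term $n^2$.

To bound $\E N$ from above, regard $y$, the $\eta_{it}$ and the signs as the
solver's own randomness. What remains is a player with budget $T$, who reads
coordinates of the $g_i$ at price $1$ and opens rows at price $h$. Fix an integer
$1\le s\le h$. We {\em disclose} the type of a row and all of $g_i$, free of
charge, once $s$ distinct coordinates of $g_i$ have been read. Instead of paying
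for an opening, the player can read the row until it is disclosed. He then makes
at most $T$ reads, and $N$ is at most the number of rare rows disclosed. Since
the rows are independent, the conditional law of an undisclosed row given the
whole history is its prior law conditioned on its own observed coordinates.

\medskip
{\em Step 4: basic access.}
Take $s=\lfloor h/2\rfloor$, and also disclose a row as soon as the nonzero
coordinate of $g_i$ is found. Any $s$ or fewer prescribed coordinates all vanish
with probability at least $1/2$. So each read finds the nonzero coordinate of a
rare row with conditional probability at most $2p/h$. Likewise, a row disclosed
after $s$ zeros is rare with conditional probability at most $2p$. Thus
$\E N\le2pT/h+2pT/s\le8pT/h$. By \eqref{EN}, $T\ge h^2/(24p)\ge cnK^2$.

\medskip
{\em Step 5: full access.}
Take $s=\lfloor(4\alpha\log n)^{-1}\rfloor$. For a row about to be disclosed, let
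$S=\{j_1,\dots,j_s\}$ be the coordinates read, in this order. Let $f_0$ and $f_1$
be the marginal densities of $\gamma_S$ in a common and in a rare row, evaluated
at the observed values. Call the row {\em suspicious} if $f_0<f_1/30$. A row that
is not suspicious is rare with conditional probability at most
$pf_1/((1-p)f_0)\le60p$.

We claim that a newly visited row, given the past and given that it is rare,
becomes suspicious with probability at most $2/n$. At most $T$ rows are visited
and at most $T/s$ are disclosed, so the claim implies
\[
\E N\le60pT/s+2pT/n\le62pT/s.
\]
With \eqref{EN} this gives $T\ge hs/(186p)\ge c\sqrt n\,K^2/\log^2n$, as required.

To prove the claim, complete the reads of the row arbitrarily if the player
makes fewer than $s$. In a rare row each $\gamma_{j_t}$ is a symmetrically
truncated standard normal variable, independent of the preceding history. Thus
$\E e^{u\gamma_{j_t}}=\E\cosh(u\gamma_{j_t})\le e^{u^2/2}$. For coefficients
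$|c_t|\le D$ determined before $\gamma_{j_t}$ is read, the exponential Markov
inequality gives
\begin{equation}\label{azuma}
\Prob\Bigl(\sum_{t\le s}c_t\gamma_{j_t}\ge u\Bigr)\le e^{-u^2/(2sD^2)}
\qquad(u>0).
\end{equation}
Put $\mu_t(j)=\sum_{l\le t}B_{jj_l}\gamma_{j_l}$ and $\sigma^2=6s\alpha^2\log n$,
so that $s\sigma^2\le1/(2\log n)$. By \eqref{azuma} and a union bound,
$|\mu_t(j)|\le\sigma$ for all $t\le s$ and $j\le2h$, except with probability
$4hs/n^3\le1/n$. Apply \eqref{azuma} again with $u=1$, taking
$c_t=-\mu_{t-1}(j_t)$ if this has modulus at most $\sigma$ and $c_t=0$ otherwise.
Writing $B_S$ for the principal submatrix of $B$, we find that, except with
probability $2/n$,
\begin{equation}\label{event}
\|B_S\gamma_S\|_2^2\le s\sigma^2\le1,\qquad
\tfrac12\gamma_S^TB_S\gamma_S=\sum_{t\le s}\mu_{t-1}(j_t)\gamma_{j_t}\ge-1.
\end{equation}

Let $\varphi_0$ and $\varphi_1$ be the densities of $N(0,I+B_S)$ and $N(0,I)$ at
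$\gamma_S$. We have $\|B_S\|_2\le s\alpha\le1/4$, and $\det(I+B_S)\le1$ because
$\tr B_S=0$. Since $(I+B_S)^{-1}=I-B_S+B_S(I+B_S)^{-1}B_S$, \eqref{event} implies
\[
\log\frac{\varphi_0}{\varphi_1}
\ge\tfrac12\gamma_S^TB_S\gamma_S-\tfrac23\|B_S\gamma_S\|_2^2\ge-2.
\]
It remains to account for the truncation. Under $N(0,I+B)$, given $\gamma_S$, a
coordinate $j\notin S$ has variance at most $1$, and its mean satisfies
\[
|B_{jS}(I+B_S)^{-1}\gamma_S|\le\tfrac43s\alpha R\le R/2.
\]
So $\|\gamma\|_\infty\le R$ holds with conditional probability at least
$1-4he^{-R^2/8}\ge1/2$, and $f_0\ge\varphi_0/2$. Also
$f_1\le\varphi_1/(1-2se^{-R^2/2})\le2\varphi_1$. Therefore
$f_0/f_1\ge e^{-2}/4>1/30$, which proves the claim and the theorem.
\end{proof}

Step 3 uses the freedom to choose $x_0$, as does the lower estimate in
\cite{SV}. The theorem with $\eps=1/10$ also bounds the expected number of probes
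of any exact solver: stop it after $100$ times that number and return $x_0$.

\section{Examples and comparisons}\label{s:compare}

The comparisons below are between proved bounds. We report no numerical
experiments.

\subsection{Rows without large entries}

Suppose that $n|A_{ij}|^2\le\phi\|a_i\|_2^2$ for all $i,j$ and a known $\phi$. To
perform (P3), choose $j$ uniformly, accept it with probability
$n|A_{ij}|^2/(\phi\|a_i\|_2^2)$, and repeat until an index is accepted. This
reads $\phi$ entries on average. Hence basic access already yields the exact
solution after
\[
O\bigl(\phi\,(n^2+\sqrt n\,\kappa^2\log n)\bigr)
\]
expected probes. For sign matrices, and for the trigonometric systems of
nonuniform sampling considered in \cite{SV}, one has $\phi=1$. Then
Theorems~\ref{main} and~\ref{time} hold in their full access form with no added
assumption. The matrices of Step~5 above have $\phi\le2$, so the factor $\sqrt n$
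is needed, up to logarithms, even for bounded $\phi$.

\subsection{Comparison to methods that read whole rows}

Step 1 of the proof of Theorem~\ref{lower} counts the rows inspected, and its
basis may be chosen dense. So a $(K,\eps)$-solver that reads in full every row it
inspects needs $\frac12nK^2\log(1/\eps)$ probes in the worst case. This applies
to accelerated, block and greedy Kaczmarz methods, and to conjugate gradients or
sketching on a random subsystem. As an example take $\kappa=n$ and fixed $\eps$.
These methods need order $n^3$ probes and operations. Under full access
Algorithm~\ref{alg} needs $O(n^{2.5}\log n)$ probes, and the method of
Theorem~\ref{time} needs $O(n^{2.78})$ operations.

The improvement has limits. Both of our methods store an $n\times n$ matrix,
whereas the method of \cite{SV} stores one vector. Under basic access
\eqref{basiccost} improves \eqref{SVcost} only when $\log(1/\eps)$ exceeds a
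multiple of $\log n$. The gain in arithmetic requires fast matrix multiplication
and $\kappa^2$ above $n^{\omega-1}$. Finally, when $m$ is small or the leverage
scores are nearly uniform, the methods of \cite{LS,JKKNS,CW} can be faster.

\section{Some open problems}

\noindent
{\bf Arithmetic:} We attain the nearly optimal number of probes and the improved
running time by two different algorithms. Can one algorithm run in time
$\sqrt n\,\kappa^2+n^\omega$, up to logarithms? We also do not know the correct
power of $\log n$ in \eqref{fullcost}.

\medskip\noindent
{\bf Memory:} The screening test compares a row with the whole span of the
retained rows. Is any power of $n$ in \eqref{SVcost} removable, at fixed
accuracy, by a method that stores only $O(n)$ numbers?

\medskip\noindent
{\bf Noise and rounding:} Algorithm~\ref{alg} tests $Qa_i=0$ exactly, and the
$n$ equations it retains may be badly conditioned. The subsystem in
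Theorem~\ref{time} is safer, since $\kappa(\tilde A)^2\le6\kappa(A)^2$. We have
not analyzed either method in finite precision or on inconsistent systems.

\end{document}
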